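\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Lopt}{\mathrm{L}_{\mathrm{opt}}}
\newcommand{\effL}{\eff_{\mathrm{L}}}

\begin{document}

\title{On a Direct Proof of the Discrepancy Bound for L-Efficiency in Generalized Linear Models}
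\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pilot experiment for a generalized linear model has to be planned before the model is known.
Li and Deng justified low-discrepancy designs for this purpose by a lower bound on L-efficiency, which they derived from a cubature error bound through a chain of eigenvalue and trace inequalities.
We show that one substitution replaces this chain.
It turns the integral and the design average in the cubature bound into the two variances to be compared.
The proof needs no additional assumption and gives a matching upper bound.
We also prove that the lower bound is attained for a class of kernels that includes the one they use, and show by example that this can fail for other kernels.
\end{abstract}

\section{Introduction}\label{sec:intro}
The quality of a design for a generalized linear model (GLM) depends on the model that the experiment is meant to discover.
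A model specification $M=(h,\vg,\vbeta)$ consists of a link $h$, basis functions $\vg=[g_1,\ldots,g_l]^\top$ on a region $\Omega\subseteq\mathbb{R}^d$, and coefficients $\vbeta\in\mathbb{R}^l$.
The response $Y(\vx)$ has mean $\mu(\vx)=h^{-1}(\vbeta^\top\vg(\vx))$, and one observation at $\vx$ carries the information
$$\mI_{\vx}=w(\vx;M)\,\vg(\vx)\vg^\top(\vx),\qquad w(\vx;M)=\left[\var(Y(\vx))\,h'(\mu(\vx))^2\right]^{-1}.$$
An exact design $\xi$ places $n_i$ of its $n$ runs at $\vx_i$, $i=1,\ldots,m$.
Its empirical distribution $F_\xi$ has mass $n_i/n$ at $\vx_i$, and its information matrix is $\mI(\xi;M)=\int_\Omega\mI_{\vx}\dif F_\xi$.

L-optimality judges a design by the total asymptotic variance of the estimates of given linear combinations $\vc_1^\top\vbeta,\ldots,\vc_q^\top\vbeta$:
\begin{equation}\label{eqn:L}
\Lopt(\xi;M)=\tr\left[\mI^{-1}(\xi;M)\mL\right]=\sum_{k=1}^q\vc_k^\top\mI^{-1}(\xi;M)\vc_k,
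\qquad \mL=\sum_{k=1}^q\vc_k\vc_k^\top .
\end{equation}
As usual for this criterion, $\mL$ is any nonzero positive semidefinite matrix, and it may depend on $M$.
This covers c-, A- and standardized A-optimality.
The L-efficiency of $\xi$ is
$$\effL(\xi,\xi^{\opt};M)=\frac{\Lopt(\xi^{\opt};M)}{\Lopt(\xi;M)},$$
where the numerator is the minimum, or infimum, of \eqref{eqn:L} over designs.
For singular $\mI(\xi;M)$, the efficiency may be set to zero or defined through a generalized inverse; we use only that it is nonnegative.

\citet{HL02} showed that, in linear regression, a small discrepancy ensures reasonable efficiency and robustness together.
See also \citet{LH14} for regression with gradient information.
For GLMs, \citet[Theorem 1]{LD21} bounded the L-efficiency of every design from below in terms of its discrepancy from a target distribution.
Their proof, the only one of this theorem that we have found in the literature, bounds the spectral radius of a normalized difference of information matrices and then transfers that estimate to \eqref{eqn:L}.

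In this work, we choose the integrand in the cubature error bound so that no transfer is needed.
The idea is visible when $l=1$.
The function $\mI_{\vx}/[\mI(\xi;M)\,\mI(\tar;M)]$, where $\mI(\tar;M)$ is the information of the target, has mean $1/\mI(\xi;M)$ under the \emph{target} and mean $1/\mI(\tar;M)$ under the \emph{design}.
Its cubature error is therefore exactly the difference of the two variances.
The same exchange works for every $l$.

Section \ref{sec:bound} contains the proof and a separate treatment of tightness.
Section \ref{sec:examples} works out two examples, and Section \ref{sec:discussion} compares the proof with earlier arguments.
The standard cubature bound is derived in the appendix, so that no result of the papers above is assumed.

\section{The L-Efficiency Bound and Its Direct Proof}\label{sec:bound}
Fix a target distribution $F_{\tar}$ on $\Omega$ and a reproducing kernel Hilbert space $\ch$ of functions on $\Omega$ with measurable kernel $K$.
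Put $\mI(\tar;M)=\int_\Omega\mI_{\vx}\dif F_{\tar}$, and define $\Lopt(\tar;M)$ and $\effL(\tar,\xi^{\opt};M)$ by using this matrix in place of $\mI(\xi;M)$.
As the statement of \citet{LD21} presupposes, $\mI(\tar;M)$ exists and is nonsingular, and the integral defining the discrepancy below exists and is finite.

\subsection{Discrepancy Bounds the Cubature Error}
With $\nu=F_{\tar}-F_\xi$, the \emph{discrepancy} of $\xi$ is
$$D(\xi;F_{\tar})=\left[\int_{\Omega^2}K(\vx,\vt)\dif\nu(\vx)\dif\nu(\vt)\right]^{1/2}.$$
The \emph{variation} of $f\in\ch$ is its distance from the constant functions in $\ch$:
$$V(f)=\begin{cases}\|f\|_{\ch}&\text{if }1\notin\ch,\\
\left(\|f\|_{\ch}^2-\langle f,1\rangle_{\ch}^2/\|1\|_{\ch}^2\right)^{1/2}&\text{if }1\in\ch.\end{cases}$$
By the Cauchy--Schwarz inequality, every $F_{\tar}$-integrable $f\in\ch$ satisfies the cubature bound \citep{H99}
\begin{equation}\label{eqn:KH}
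\left|\int_\Omega f\dif F_{\tar}-\int_\Omega f\dif F_\xi\right|\le D(\xi;F_{\tar})\,V(f).
\end{equation}

\subsection{One Substitution Turns Cubature Error into L-Efficiency}
The lower bound in the next theorem is Theorem 1 of \citet{LD21}.

\begin{thm}\label{thm:main}
Let $\mathcal{M}$ be a set of model specifications such that, for all $M\in\mathcal{M}$ and $\valpha\in\mathbb{R}^l$, the space $\ch$ contains
$$u_{\valpha;M}(\vx)=\valpha^\top[\mI(\tar;M)]^{-1/2}\,\mI_{\vx}\,[\mI(\tar;M)]^{-1/2}\valpha,$$
and let $V_M=\sup_{\|\valpha\|_2\le1}V(u_{\valpha;M})$.
Then, for every design $\xi$ and every $M\in\mathcal{M}$,
\begin{equation}\label{eqn:lower}
\effL(\xi,\xi^{\opt};M)\ge\left[1-D(\xi;F_{\tar})V_M\right]\effL(\tar,\xi^{\opt};M).
\end{equation}
If $\mI(\xi;M)$ is nonsingular, then also
\begin{equation}\label{eqn:upper}
\effL(\xi,\xi^{\opt};M)\le\left[1+D(\xi;F_{\tar})V_M\right]\effL(\tar,\xi^{\opt};M).
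\end{equation}
\end{thm}

\begin{proof}
Write $\delta=D(\xi;F_{\tar})V_M$, $\mR=[\mI(\tar;M)]^{-1/2}$ and $\mS=\mR\,\mI(\xi;M)\,\mR$.
By homogeneity $V(u_{\valpha;M})\le V_M\,\valpha^\top\valpha$, so \eqref{eqn:KH} with $f=u_{\valpha;M}$ gives
\begin{equation}\label{eqn:key}
\left|\valpha^\top\valpha-\valpha^\top\mS\valpha\right|\le\delta\,\valpha^\top\valpha .
\end{equation}
If $\mS$ is singular, a null vector shows that $\delta\ge1$, and \eqref{eqn:lower} is trivial.
Otherwise substitute $\valpha=\mS^{-1/2}\mR\vc_k$, for which
\begin{align*}
\valpha^\top\valpha&=\vc_k^\top\mR\mS^{-1}\mR\vc_k=\vc_k^\top\mI^{-1}(\xi;M)\vc_k,\\
\valpha^\top\mS\valpha&=\vc_k^\top\mR^2\vc_k=\vc_k^\top\mI^{-1}(\tar;M)\vc_k .
\end{align*}
Summing \eqref{eqn:key} over $k$ gives $|\Lopt(\xi;M)-\Lopt(\tar;M)|\le\delta\,\Lopt(\xi;M)$.
Multiplied by $\Lopt(\xi^{\opt};M)/[\Lopt(\xi;M)\Lopt(\tar;M)]$, this is \eqref{eqn:lower} and \eqref{eqn:upper}.
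\end{proof}

The prediction criterion in Corollary 1 of \citet{LD21} is a special case.
Their EI-optimality minimizes $\tr[\mA\,\mI^{-1}(\xi;M)]$, where $\mA=\int_\Omega\vg\vg^\top[(h^{-1})'(\vbeta^\top\vg)]^2\dif F_{\mathrm{IMSE}}$ for a given distribution $F_{\mathrm{IMSE}}$.

\begin{cor}
Theorem \ref{thm:main} holds with EI-efficiency in place of L-efficiency.
\end{cor}

\begin{proof}
The matrix $\mA$ is positive semidefinite and does not depend on $\xi$, so it can serve as $\mL$.
\end{proof}

\subsection{Choice of Model to Attain the Bound}\label{sec:tight}
\citet{LD21} call \eqref{eqn:lower} tight.
They explain this to mean that some specification allowed by $\ch$ gives equality, but do not exhibit one.
We construct one whenever $K$ is bounded and $1\in\ch$.
Both conditions hold for the kernel they adopt on $[-1,1]^d$,
\begin{equation}\label{eqn:kernel}
K(\vx,\vt)=\prod_{j=1}^d\left[1+\tfrac12\left(|x_j|+|t_j|-|x_j-t_j|\right)\right],
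\end{equation}
since $K(\cdot,\boldsymbol{0})=1$.
Example 2 below shows that some condition on $K$ is necessary.
If $D(\xi;F_{\tar})=0$, then \eqref{eqn:key} gives $\mI(\xi;M)=\mI(\tar;M)$, and equality holds for every $M$.
It remains to consider positive discrepancy.

\begin{thm}\label{thm:tight}
Suppose that $K$ is bounded and $1\in\ch$.
For every target and every design with $D(\xi;F_{\tar})>0$, some specification $M$ satisfies the hypothesis of Theorem \ref{thm:main}, has $0<D(\xi;F_{\tar})V_M<1$, and gives equality in \eqref{eqn:lower}.
\end{thm}

\begin{proof}
Write $D=D(\xi;F_{\tar})$ and take the usual worst-case integrand $r(\vx)=\int_\Omega K(\vx,\vt)\dif\nu(\vt)$.
It is bounded and lies in $\ch$.
By \eqref{eqn:rep} in the appendix, $\langle r,1\rangle_{\ch}=\nu(\Omega)=0$ and $\|r\|_{\ch}^2=\int r\dif\nu=D^2$.
Choose $a>\sup|r|$, and let $M$ be the normal linear model with unit variance and the single basis function $g=\sqrt{a+r}$.
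Then $\mI_{\vx}=a+r(\vx)>0$, and this function lies in $\ch$.
With $p=\mI(\tar;M)$, we have $V_M=D/p$ and $\mI(\xi;M)=p-D^2>0$.
The ratio of the two efficiencies is therefore $(p-D^2)/p=1-DV_M$.
\end{proof}

\section{Worked Examples}\label{sec:examples}
In both examples the target is the uniform distribution on $\Omega=[-1,1]$, and $D=D(\xi;F_{\tar})$.

\textbf{Example 1.}
Take the kernel \eqref{eqn:kernel} and the design with one run at each endpoint.
Then
$$r(x)=\left(1+\frac{|x|}{2}-\frac{x^2}{4}\right)-\left(1+\frac{|x|}{2}\right)=-\frac{x^2}{4},
\qquad D^2=\int r\dif\nu=\frac16 .$$
For the model of Theorem \ref{thm:tight} with $a=1/2$, the target has information $5/12$, the design has information $1/4$, and $DV_M=2/5$.
The efficiency ratio is $3/5=1-DV_M$.
For regression through the origin, $g(x)=x$, the two informations are $1/3$ and $1$.
Here $u_{1;M}=3x^2=-12r$, so $DV_M=2$ and the ratio is $3=1+DV_M$.
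Thus \eqref{eqn:upper} is attained as well.

\textbf{Example 2.}
Let $K(x,t)=\phi(x)\phi(t)$ with $\phi(x)=2+x$, and put all runs at $x=1$.
The space $\ch$ is spanned by the unit vector $\phi$, so $1\notin\ch$, and $D=|2-3|=1$.
If $M$ satisfies the hypothesis of Theorem \ref{thm:main}, then $u_{\valpha;M}$ is a multiple of $\phi$ with target mean $\valpha^\top\valpha$, and hence equals $(\valpha^\top\valpha)\phi/2$.
It follows that $V_M=1/2$ and $\mI(\xi;M)=\frac32\mI(\tar;M)$.
The efficiency ratio is $3/2$, whereas $1-DV_M=1/2$.
For this kernel and design, no specification gives equality in \eqref{eqn:lower}.

\section{Discussion}\label{sec:discussion}
The proof of \citet{LD21} and the present proof both start from \eqref{eqn:KH}.
Theirs continues in four steps.
It uses the variational formula for the spectral radius, deduces a bound on the least eigenvalue of $\mS$, converts this into a bound on the largest eigenvalue of $\mS^{-1}$, and applies a trace inequality involving the spectral radius of the nonsymmetric matrix $\mI^{-1}(\xi;M)\mI(\tar;M)$.
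These steps can be abbreviated by quoting two results on the Loewner order: inversion reverses it, and the trace against $\mL$ preserves it.
The present proof requires neither the four steps nor these two results.
Their place is taken by two identities that are checked by multiplication, and both sides of the bound follow at once.

The algebra behind the substitution is classical.
Congruence by $\mS^{-1/2}$ appears in textbook proofs that inversion reverses the Loewner order.
The matrix $\mR\mS^{-1/2}\mR$ is the geometric mean of $\mI^{-1}(\xi;M)$ and $\mI^{-1}(\tar;M)$ \citep{PW75,B07}, although no theory of that mean is used here.
The contribution of this work is to make the substitution in the integrand, which shows that the efficiency bound is itself a cubature bound.
Explicitly, for nonsingular $\mI(\xi;M)$, let $\valpha_k=\mS^{-1/2}\mR\vc_k$ and $f=\sum_k u_{\valpha_k;M}/\Lopt(\xi;M)$.
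Then
$$\int_\Omega f\dif F_{\tar}=1,\qquad
\sum_{i=1}^m\frac{n_i}{n}f(\vx_i)=\frac{\Lopt(\tar;M)}{\Lopt(\xi;M)},\qquad V(f)\le V_M .$$
The efficiency of a design relative to the target is thus exactly the design's estimate of an integral whose true value is one.

\section*{Appendix}
\emph{Derivation of the cubature bound \eqref{eqn:KH}.}

\noindent This is the standard representer argument; see \citet{H99} or \citet[Section 2.2]{LKH20}.
Suppose first that $K$ is bounded.
Since $|f(\vx)|\le\sqrt{K(\vx,\vx)}\,\|f\|_{\ch}$, the functional $f\mapsto\int f\dif\nu$ is bounded on $\ch$ and has a representer $r\in\ch$.
Applying the functional to $K(\cdot,\vx)$ and then to $r$ gives
\begin{equation}\label{eqn:rep}
\int_\Omega f\dif\nu=\langle f,r\rangle_{\ch},\qquad
r(\vx)=\int_\Omega K(\vx,\vt)\dif\nu(\vt),\qquad
\|r\|_{\ch}^2=D^2(\xi;F_{\tar}).
\end{equation}
Hence $|\int f\dif\nu|\le D(\xi;F_{\tar})\|f\|_{\ch}$.
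For unbounded $K$, apply the same argument to the restriction of $\nu$ to $\{\vx:K(\vx,\vx)\le N\}$, and let $N\to\infty$ in the resulting inequality by dominated convergence.
Finally, if $1\in\ch$, subtract from $f$ its projection on the constants.
The norm becomes $V(f)$, and $\int f\dif\nu$ is unchanged because $\nu(\Omega)=0$.

\begin{thebibliography}{9}

\bibitem[Bhatia(2007)]{B07}
Bhatia, R. (2007), \emph{Positive Definite Matrices}, Princeton University Press.

\bibitem[Hickernell(1999)]{H99}
Hickernell, F. J. (1999), ``Goodness-of-fit statistics, discrepancies and robust designs,'' \emph{Statistics \& Probability Letters}, 44, 73--78.

\bibitem[Hickernell and Liu(2002)]{HL02}
Hickernell, F. J. and Liu, M.-Q. (2002), ``Uniform designs limit aliasing,'' \emph{Biometrika}, 89, 893--904.

\bibitem[Li and Deng(2021)]{LD21}
Li, Y. and Deng, X. (2021), ``On efficient design of pilot experiment for generalized linear models,'' arXiv:2103.11493.

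\bibitem[Li and Hickernell(2014)]{LH14}
Li, Y. and Hickernell, F. J. (2014), ``Design of experiments for linear regression models when gradient information is available,'' \emph{Journal of Statistical Planning and Inference}, 144, 141--151.

\bibitem[Li et~al.(2020)]{LKH20}
Li, Y., Kang, L., and Hickernell, F. J. (2020), ``Is a transformed low discrepancy design also low discrepancy?'' arXiv:2004.09887.

\bibitem[Pusz and Woronowicz(1975)]{PW75}
Pusz, W. and Woronowicz, S. L. (1975), ``Functional calculus for sesquilinear forms and the purification map,'' \emph{Reports on Mathematical Physics}, 8, 159--170.

\end{thebibliography}

\end{document}
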